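\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Proof}{\noindent Proof: }
\newcommand{\Done}{$\Box$\par\vspace{0.3cm}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{A sharp Berry--Esseen like theorem for Fourier sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_n$ be the distribution on $\C$ of
$n^{-1/2}\sum_{j=1}^n A_je^{-2\pi ijt}$ for a uniformly random frequency $t$,
given i.i.d.\ coefficients $A_j$ with mean zero and variance one. We show that,
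for large $n$, the expected distance from $P_n$ to the standard complex Gaussian
equals $n^{-1}\Exp(\sum_{j\le n}|A_j|^4)^{1/2}$ up to absolute constant factors.
This holds for the Kolmogorov distance, the discrepancy over convex sets and the
$1$-Wasserstein distance, without further assumptions on the coefficients. In
particular, the order is $n^{-1/2}$ if and only if the fourth moment is finite.
For real coefficients whose law has an absolutely continuous component we also
prove almost sure convergence in each well-behaved pseudometric in the sense of
Janzing, Shajarisales and Besserve. For discrete coefficients there is always a
well-behaved pseudometric in which convergence fails.
\end{abstract}

The Berry--Esseen theorem bounds the error in the central limit theorem: for
i.i.d.\ summands with a third moment, the distribution function of the
standardized sum is uniformly within $O(n^{-1/2})$ of the Gaussian one
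\cite[Chapter~XVI]{feller}. Here we determine the error in a central limit
theorem of a different kind. Let $A_1,A_2,\dots$ be i.i.d.\ real or complex
random variables with
\begin{equation}\label{eq:norm}
\Exp A_1=0,\qquad \Exp|A_1|^2=1,
\end{equation}
write $e(x):=e^{-2\pi ix}$, and set
\[
f_n(t):=\frac1{\sqrt n}\sum_{j=1}^nA_j\,e(jt),\qquad t\in[-1/2,1/2].
\]
Let $P_n$ be the image of Lebesgue measure under $f_n$. It is a random
probability measure carried by a curve in $\C=\R^2$. We compare it with the
Gaussian law $G$ with density $\pi^{-1}e^{-|x|^2}$.

Almost sure weak convergence for sums of this type goes back to Salem and Zygmund
\cite{sz}. Janzing, Shajarisales and Besserve \cite[Theorem~1]{jsb} state, for
real coefficients with a third moment, that $d(P_n,G)\to0$ in probability for
every `well-behaved' pseudometric $d$. They give no rate.

The closest quantitative results known to us concern the real part of $f_n$.
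Angst and Poly \cite[Theorem~2]{ap1} take coefficients with i.i.d.\ real and
imaginary parts and a finite fourth moment. They bound the expected distance by
$O(n^{-1/2})$ in a metric defined by test functions with three bounded
derivatives. They also prove almost sure convergence of the real part, weakly
under two moments and in total variation under three. For a coefficient vector
that is uniform on a sphere, Bobkov, Chistyakov and G\"otze \cite[(1.8)]{bcg}
place the expected Kolmogorov distance between constant multiples of
$n^{-1/2}(\log n)^{-4}$ and $n^{-1/2}\log n$. Gaussian fluctuations at scale
$n^{-1/2}$ are obtained in \cite{ap2} for a fixed, sufficiently regular test
function and symmetric coefficients with six moments, and in \cite{cfz} for the
$L^p$ norms of $f_n$ with random signs. These results do not give the order of
the error for indicators of sets in the plane, even for random signs, nor for
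coefficients with heavy tails.

We use two notions of distance. The first is that of \cite{jsb}.

\begin{Definition}[well-behaved pseudometric]\label{def:well}
For $x\in\C^k$ let $\hat P_x$ be the empirical measure of its entries. A
pseudometric $d$ on the probability measures on $\C$ is well-behaved if, for
every $\epsilon>0$, the sets $\{x: d(P,\hat P_x)\ge\epsilon\}$ are measurable and
their $P^{\otimes k}$-measure tends to zero as $k\to\infty$, uniformly in $P$.
\end{Definition}

\begin{Definition}[regular test function]\label{def:reg}
Let $\osc_g(x,r)$ be the oscillation of $g$ on the open disc $B(x,r)$. A Borel
function $g:\C\to\R$ is regular if $|g(x)|\le1+|x|$ and
\[
\int_{B(p,1)}\osc_g(x,r)\,dx\le r\qquad\text{for all }p\in\C,\ 0<r\le1.
\]
We put $D(P,P'):=\sup|\int g\,d(P-P')|$, where $g$ runs over the regular
functions.
\end{Definition}

A $1$-Lipschitz function vanishing at $0$ is regular up to an absolute factor. So
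is the indicator of a convex set, because the part of its boundary in a disc of
radius $3$ has length at most $6\pi$. Let $d_K$ be the uniform distance between
bivariate distribution functions, $d_{\rm cx}$ the supremum of $|P(B)-P'(B)|$
over convex Borel sets $B$, and $d_W$ the $1$-Wasserstein distance. Then
\[
d_K\le d_{\rm cx}\le CD,\qquad d_W\le CD .
\]
Here and below $c,C>0$ and the constants in $O(\cdot)$ are absolute, and may
change from line to line. Should a supremum fail to be measurable, its
expectation is read as an outer expectation. The proof supplies measurable
majorants. Our main result is the following.

\begin{Theorem}\label{thm:rate}
Let $A_1,A_2,\dots$ be i.i.d., real or complex, and satisfy \eqref{eq:norm}. Put
\[
\Lambda_n:=\frac1n\,\Exp\Big(\sum_{j=1}^n|A_j|^4\Big)^{1/2}.
\]
There are absolute constants $c,C>0$ such that for each
$d\in\{d_K,d_{\rm cx},d_W,D\}$
\[
c\,\Lambda_n\le\Exp\,d(P_n,G)\le C\,\Lambda_n .
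\]
The upper bound holds for all $n$. The lower bound holds for all $n\ge n_0$,
where $n_0$ depends on the law of $A_1$.
\end{Theorem}

Jensen's inequality, the strong law and Fatou's lemma give
\begin{equation}\label{eq:limit}
\sqrt n\,\Lambda_n\to(\Exp|A_1|^4)^{1/2}\in[1,\infty].
\end{equation}
The expected distance is therefore $O(n^{-1/2})$ exactly when the fourth moment
is finite, and it is never $o(n^{-1/2})$. For $2\le r<4$ and any $M$ we have
\[
\Lambda_n\le M^2n^{-1/2}+n^{2/r-1}\big(\Exp[|A_1|^r;|A_1|>M]\big)^{2/r}.
\]
Thus $\Lambda_n\to0$ always, and the third moment assumed in \cite{jsb} yields
$o(n^{-1/3})$. Note that no logarithm appears for $d_W$, whereas the empirical
measure of $n$ independent uniform points in a square has Wasserstein error of
order $\sqrt{\log n/n}$ \cite{akt}.

Our second result concerns all well-behaved pseudometrics.

\begin{Theorem}\label{thm:well}
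Let $A_1,A_2,\dots$ be i.i.d., real, and satisfy \eqref{eq:norm}.
\begin{enumerate}
\item[(a)] Suppose the law of $A_1$ is a mixture $\alpha\mu_0+(1-\alpha)\mu_1$
with $\alpha>0$, where the characteristic function of $\mu_0$ lies in $L^r(\R)$
for some $r<\infty$. Then, for each well-behaved $d$, almost surely
$d(P_n,G)\to0$.
\item[(b)] If $A_1$ takes only countably many values, there is a well-behaved $d$
such that almost surely $d(P_n,G)=1$ for all $n$.
\end{enumerate}
\end{Theorem}

Part (a) covers every law with an absolutely continuous component (take $\mu_0$
with a bounded density and $r=2$), and also singular laws with polynomial Fourier
decay. For these it removes the third moment from \cite[Theorem~1]{jsb} and makes
the convergence almost sure. Part (b) shows that the statement in \cite{jsb}
needs some extra hypothesis. The gap is in the proof of Lemma~5 there, where
convergence in distribution is applied to an arbitrary Borel set. We leave open
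the laws covered by neither part, and we do not study almost sure rates.

The upper bound in Theorem~\ref{thm:rate} exploits the fact that $P_n$ is spread
along a curve. The part of $P_n-G$ at spatial scale $1/R$ then fluctuates by
about $\sqrt{R/n}$, compared with $R/\sqrt n$ for $n$ independent points. The
corresponding part of a regular function has local $L^{4/3}$ norm $O(R^{-3/4})$.
A fourth moment estimate therefore lets us sum over the scales without loss.

The first step is to choose a truncation level. Fix $n$, write $f=f_n$ and
$X_j:=A_j/\sqrt n$, and define $\ell\in(0,1]$ by
\begin{equation}\label{eq:ell}
n\,\Exp\big[|X_1|^2y_1\big]=\ell,\qquad y_j:=\min(1,|X_j|^2/\ell).
\end{equation}
Such an $\ell$ exists by continuity. Note that $n\Exp y_1^2\le1$.

\begin{Lemma}[truncation level]\label{lem:ell}
We have $\ell/\sqrt2\le\Lambda_n\le2\ell$ and $n^{-1/2}\le2\ell$.
\end{Lemma}

\Proof Put $x_j:=|X_j|^2/\ell$, so that $\Lambda_n=\ell\,\Exp\|x\|_2$ and
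$\Exp\sum_jx_jy_j=1$. The upper bound follows from
$\|x\|_2\le(\sum_{x_j\le1}x_j^2)^{1/2}+\sum_{x_j>1}x_j$. By Cauchy--Schwarz,
$\|x\|_2\ge\sum_jx_jy_j(1+\sum_{k\ne j}y_k^2)^{-1/2}$, and this has expectation
at least $1/\sqrt2$ by independence and Jensen's inequality. Finally,
Cauchy--Schwarz gives $\Lambda_n\ge n^{-1/2}$. \Done

The next estimate is used for both bounds in Theorem~\ref{thm:rate}.

\begin{Lemma}[variance of an integrated product]\label{lem:var}
For $j\in I\subset\{1,\dots,n\}$ let
$\chi_j(t)=1+\alpha_je(jt)+\beta_je(-jt)+r_j(t)$, where the triples
$(\alpha_j,\beta_j,r_j)$ are independent,
$\Exp(|\alpha_j|^2+|\beta_j|^2)\le\sigma^2\le1$ and
$\Exp\|r_j\|_\infty^2\le\tau^2$. Let $\Pi:=\vartheta\prod_{j\in I}\chi_j$ with a
bounded deterministic function $\vartheta$, and let $\Pi_j$ be the same product
without $\chi_j$. If $\Exp\|\Pi\|_2^2\le M$ and $\Exp\|\Pi_j\|_2^2\le M$ for all
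$j$, then
\[
{\rm Var}\int\Pi\,dt\le CM(\sigma^2+n\sigma^4+n\tau^2).
\]
\end{Lemma}

\Proof By the Efron--Stein inequality \cite[Theorem~3.1]{blm} and independence,
the variance is at most
\[
\sum_j\Exp\Big|\int(\chi_j-1)\Pi_j\,dt\Big|^2
\le3\sigma^2\sum_{j,\pm}\Exp\Big|\int\Pi_j\,e(\pm jt)\,dt\Big|^2+3n\tau^2M.
\]
Replace $\Pi_j$ by $\Pi$ using $\Exp\|\Pi-\Pi_j\|_2^2\le3(\sigma^2+\tau^2)M$, and
apply Bessel's inequality. \Done

We now set up the proof of the upper bound. Since $D(P_n,G)\le C+\|f\|_2$ and
$\Exp\|f\|_2^2=1$, we may assume that $\ell$ is below a small absolute constant.
Then $n$ is large. Let $I:=\{j\le n:|X_j|^2\le\ell\}$. By \eqref{eq:ell},
\[
n\Prob(1\notin I)\le1,\qquad n\Exp[|X_1|^2;1\notin I]\le\ell,\qquad
n\Exp[|X_1|^4;1\in I]\le\ell^2 .
\]
In particular $\Exp(n-|I|)^2\le2$. The event $|I|<n-\sqrt n$ thus has probability
at most $2/n$, and it contributes $O(n^{-1/2})$ to $\Exp D(P_n,G)$ by
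Cauchy--Schwarz.

Until the upper bound is proved, we condition on $I$, with $|I|\ge n-\sqrt n$,
and on $(X_j)_{j\notin I}$. The remaining $X_j$ are i.i.d., and their mean $m$
satisfies $|m|\le2\sqrt\ell/n$. The variables $Z_j:=X_j-m$, $j\in I$, are copies
of a centered variable $Z$ with
\begin{equation}\label{eq:Z}
|Z|\le2\sqrt\ell,\qquad n\Exp|Z|^2=1+O(\ell),\qquad n\Exp|Z|^3\le C\ell,\qquad
n\Exp|Z|^4\le C\ell^2 .
\end{equation}
Write $f=w+h$ with $h(t):=\sum_{j\in I}Z_je(jt)$. The function $w$ is now
deterministic and has integral zero. Moreover,
$\|w\|_2^2=\sum_{j\notin I}|X_j|^2+|I||m|^2$ has unconditional mean at most
$2\ell$. It therefore suffices to prove the conditional bound
\begin{equation}\label{eq:goal}
\Exp D(P_n,G)\le C\epsilon,\qquad\epsilon:=\ell+\|w\|_2^2 .
\end{equation}
Define $T_0:=\{t:n^{-1/2}\le|t|\le1/2-n^{-1/2}\}$ and
$T:=\{t\in T_0:|w(t)|\le1\}$. Then
\begin{equation}\label{eq:Tc}
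\int_{T^c}(1+|w|)\,dt\le C\epsilon .
\end{equation}
The kernel $K(t):=n^{-1}\sum_{j\in I}e(jt)$ satisfies
\begin{equation}\label{eq:K}
\int|K|^2dt\le\frac1n,\qquad
|K(t)|\le\frac1{2n\,{\rm dist}(t,\Z)}+\frac1{\sqrt n},
\end{equation}
so $|K(2t)|\le2n^{-1/2}$ on $T_0$.

Write $\xi\cdot x:=\re(\bar\xi x)$ for the scalar product of the plane, and put
\[
V(t,\xi):=n^{-1/2}\big(\xi\cdot e(jt)\big)_{j\in I}\in\R^I .
\]
The gain over independent points comes from the following lemma.

\begin{Lemma}[four waves rarely cancel]\label{lem:energy}
Let $\lambda$ be Lebesgue measure on $T_0\times\{1/2\le|\xi|\le2\}$, and
$V_a:=V(t_a,\xi_a)$. There is an absolute $s_0>0$ such that
\[
\lambda^{\otimes4}\big\{\|V_1+V_2+V_3+V_4\|\le s\big\}
\le C\Big(\frac{s^6}{n^2}+\frac{s^3}{n^3}\Big),\qquad 0<s\le s_0 .
\]
\end{Lemma}

\Proof For $V=V(t,\xi)$ and $V'=V(t',\xi')$ we have
\[
\langle V,V'\rangle
=\tfrac12\re\big(\bar\xi\xi'K(t-t')+\bar\xi\bar\xi'K(t+t')\big),
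\]
so $1/9\le\|V\|^2\le3$. Parseval's identity gives, for every $y\in\R^I$,
\begin{equation}\label{eq:bessel}
\int\langle y,V\rangle^2d\lambda\le C\|y\|^2/n .
\end{equation}

We claim that if $t,t'$ have the same sign, then $\|V-V'\|\ge c\min(1,\delta)$,
where $\delta:=|\tau|+|\xi-\xi'|$ and $\tau:=n(t'-t)$. If $|\tau|\ge40$, then
$|\langle V,V'\rangle|\le1/18$ by \eqref{eq:K}, which suffices. Otherwise let
$u(x):=\bar\xi-\bar\xi'e(\tau x)$ on $[0,1]$. Then $|u|,|u'|\le C\delta$, and
\[
\|u\|_2^2\ge|\xi'|^2\Big(1-\Big|\int_0^1e(\tau x)\,dx\Big|^2\Big)\ge c\tau^2,
\qquad|\xi-\xi'|=|u(0)|\le\|u\|_2+C|\tau|.
\]
Hence $\|u\|_2\ge c\delta$. At most $\sqrt n$ indices are missing from $I$, and
the partial sums of $e(2jt)$ are $O(\sqrt n)$. Summation by parts thus gives
\[
\|V-V'\|^2=\frac1{2n}\sum_{j\in I}\Big(|u(j/n)|^2+\re\big(e(2jt)u(j/n)^2\big)\Big)
=\tfrac12\|u\|_2^2+O(\delta^2n^{-1/2}),
\]
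which proves the claim. Consequently there is an absolute $s_0\le1/3$ with
\begin{equation}\label{eq:ball}
\lambda\{\|V-y\|\le r\}\le Cr^3/n\qquad\text{for all }y\in\R^I,\ r\le s_0,
\end{equation}
because, for each sign of $t$, this set has diameter $O(r/n)$ in $t$ and $O(r)$
in $\xi$.

Suppose $\|\sum_aV_a\|\le s\le s_0$. Expanding the square shows that some pair
has scalar product at most $-1/36$. By symmetry we may assume that it is
$V_1,V_2$. Put $y:=V_1+V_2$. For every $r>0$,
\begin{equation}\label{eq:pair}
\lambda^{\otimes2}\{\langle V_1,V_2\rangle\le-1/36,\ \|y\|\le r\}\le Cr^3/n,
\end{equation}
by \eqref{eq:ball} if $r\le s_0$ and by \eqref{eq:bessel} otherwise. The case
$\|y\|\le2s$ contributes $Cs^6/n^2$, by \eqref{eq:pair} and by \eqref{eq:ball}
applied to $V_4$. Now let $r<\|y\|\le2r$ with $r\in\{2s,4s,8s,\dots\}$ and
$r\le4$. Then $\langle y,V_3+V_4\rangle\le-\|y\|^2/2$, so we may assume
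$|\langle y,V_3\rangle|\ge\|y\|^2/4$. Using \eqref{eq:pair} for $V_1,V_2$,
\eqref{eq:bessel} for $V_3$ and \eqref{eq:ball} for $V_4$, we bound this
contribution by
\[
C\,\frac{r^3}n\cdot\frac1{nr^2}\cdot\frac{s^3}n=\frac{Crs^3}{n^3}.
\]
Summing over $r$ finishes the proof. \Done

To control unbounded sets we use exponential weights. Fix $v\in\R^2$ with
$|v|\le1$. For $\xi\in\R^2$ let $\zeta:=v+i\xi\in\C^2$, and extend the scalar
product of $\R^2$ bilinearly. Thus $\zeta\cdot x=v\cdot x+i\,\xi\cdot x$ and
$\int e^{\zeta\cdot x}dG=e^{\zeta\cdot\zeta/4}$. Given points $(t_a,\xi_a)$, we
write $U_a:=\zeta_a\cdot h(t_a)$ and $H_a:=\xi_a\cdot h(t_a)$.

\begin{Lemma}[decay of the characteristic function]\label{lem:decay}
There are a power of two $R_0\in[c/\ell,C/\ell]$ and $\omega\in\C$ with
$|\omega|=1$, both independent of $v$, with the following property. If
$|\xi_1|,\dots,|\xi_4|\le2R_0$ and $Q:=\|\sum_aV(t_a,\bar\omega\xi_a)\|^2$, then
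\[
\Exp\Big(\sum_aH_a\Big)^2\ge cQ,\qquad
\Big|\Exp\exp\sum_aU_a\Big|\le Ce^{-cQ}.
\]
\end{Lemma}

\Proof Let $Z'$ be an independent copy of $Z$ and $\tilde Z:=Z-Z'$. By
\eqref{eq:Z}, $n\Exp[|\tilde Z|^2;|\tilde Z|>M\ell]\le C/M^2$. So for a large
absolute $M$ the quadratic form
$q(\eta):=n\Exp[(\eta\cdot\tilde Z)^2;|\tilde Z|\le M\ell]$ has trace at least
$1$. If $\omega$ is a unit eigenvector for its larger eigenvalue, then
\[
2n\Exp(\eta\cdot Z)^2\ge q(\eta)\ge(\eta\cdot\omega)^2/2 .
\]
For $|\eta|\le1/(M\ell)$ and $|v'|\le4$ we use $1-\cos x\ge x^2/3$ on $[-1,1]$
to get
\[
\big|\Exp e^{v'\cdot Z+i\eta\cdot Z}\big|^2
=\big(\Exp e^{v'\cdot Z}\big)^2
-\Exp\big[e^{v'\cdot(Z+Z')}(1-\cos(\eta\cdot\tilde Z))\big]
\le\exp\Big(\frac{C-cq(\eta)}n\Big).
\]
Let $R_0$ be the largest power of two not exceeding $1/(8M\ell)$. Apply the two
displays, for $j\in I$, to $\eta_j:=\sum_a\xi_ae(-jt_a)$ and
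$v_j':=\sum_av\,e(-jt_a)$. Since $n^{-1}\sum_{j\in I}(\eta_j\cdot\omega)^2=Q$,
both claims follow by independence. \Done

This bound alone is too crude when $|\xi|$ is moderate, where we also need
cancellation. For a parameter $z\in\C$ put
\[
Y_z(t,\xi):=\prod_{j\in I}\Big((1-z)\,\Exp e^{\zeta\cdot(Z_je(jt))}
+z\,e^{\zeta\cdot(Z_je(jt))}\Big).
\]
Then $Y_1=e^{\zeta\cdot h(t)}$, and $Y_z$ is its image under the usual noise
operator of a product space \cite[Chapter~8]{od}.

\begin{Lemma}[Gaussian approximation with noise]\label{lem:noise}
Let $1\le R\le\ell^{-1/10}$ and $q\le4$, and let $t_a\in T_0$ and $|\xi_a|\le2R$
for $a\le q$. Put $\Sigma_{ab}:=\Exp[U_aU_b]$ and
$\Phi(z):=\Exp\prod_{a\le q}Y_{z_a}(t_a,\xi_a)$. Then
\begin{equation}\label{eq:cov}
\Sigma_{aa}=\tfrac12\zeta_a\cdot\zeta_a+O(R^2\ell),\qquad
|\Sigma_{ab}|\le CR^2\big(|K(t_a-t_b)|+|K(t_a+t_b)|\big).
\end{equation}
For $z_2,\dots,z_q\in[0,1]$ and complex $z_1$ with $|z_1|\le1+1/(R^3\ell)$,
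\begin{equation}\label{eq:Phi}
\Phi(z)=\exp\Big(\frac12\sum_a\Sigma_{aa}+\sum_{a<b}z_az_b\Sigma_{ab}
+O\big((1+|z_1|)R^3\ell\big)\Big).
\end{equation}
In particular, for $z\in[0,1]^q$,
\begin{equation}\label{eq:Phireal}
|\Phi(z)|\le C\exp\Big(-\frac12\Exp\Big(\sum_az_aH_a\Big)^2
-\frac12\sum_a(1-z_a^2)\Exp H_a^2\Big).
\end{equation}
\end{Lemma}

\Proof We have $\Exp h(t)\overline{h(t')}=n\Exp|Z|^2K(t-t')$ and
$\Exp h(t)h(t')=n\Exp[Z^2]K(t+t')$. Together with \eqref{eq:Z} and \eqref{eq:K},
this gives \eqref{eq:cov}.

Fix $j$ and let $u_a:=\zeta_a\cdot(Z_je(jt_a))$, so that $|u_a|\le3R|Z_j|\le1$.
The $j$th factor of $\Phi$ is
\[
\sum_{S\subset\{1,\dots,q\}}\ \prod_{a\in S}z_a\prod_{a\notin S}(1-z_a)
\cdot\Exp e^{\sum_{a\in S}u_a}\prod_{a\notin S}\Exp e^{u_a}.
\]
Expand each expectation to second order, with remainder $O(R^3\ell/n)$. The
factor becomes $1+x_j+O((1+|z_1|)R^3\ell/n)$, where
\[
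x_j:=\frac12\sum_a\Exp u_a^2+\sum_{a<b}z_az_b\Exp[u_au_b]
=O\big((1+|z_1|)R^2/n\big).
\]
Since $1/n\le4\ell^2$, we have $x_j=O(\ell)$, and so $x_j^2$ is absorbed in the
error term. Taking logarithms and summing over $j$ gives \eqref{eq:Phi}. The main
term of the exponent equals
$\frac12\Exp(\sum_az_aU_a)^2+\frac12\sum_a(1-z_a^2)\Exp U_a^2$. Its real part
yields \eqref{eq:Phireal}, because $\im U_a=H_a$ and $\Exp(\re U_a)^2\le C$.
\Done

Let $\mu$ be the image under $f$ of Lebesgue measure on $T$, and let
$d\rho_v:=e^{v\cdot x}d(\mu-G)$. Its Fourier transform is
\[
\hat\rho_v(\xi)=\int\vartheta(t,\xi)Y_1(t,\xi)\,dt-e^{\zeta\cdot\zeta/4},\qquad
\vartheta(t,\xi):=1_T(t)\,e^{\zeta\cdot w(t)},\quad|\vartheta|\le3 .
\]
Fix a smooth radial function $\psi$ that equals $1$ for $|\xi|\le1$ and $0$ for
$|\xi|\ge2$. From now on $R$ runs over $1,2,4,\dots,R_0$. Put $\psi_1:=\psi$ and
$\psi_R(\xi):=\psi(\xi/R)-\psi(2\xi/R)$ for $R\ge2$, and define
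\[
\Delta_R^v(x):=\frac1{(2\pi)^2}\int\psi_R(\xi)\hat\rho_v(\xi)e^{-i\xi\cdot x}d\xi,
\qquad
\|F\|_{(p)}:=\Big(\int\frac{|F(x)|^4\,dx}{(1+|x-p|)^4}\Big)^{1/4}.
\]
We now combine Lemmas~\ref{lem:var}--\ref{lem:noise}.

\begin{Lemma}[the error at one scale]\label{lem:scale}
For all $R\le R_0$, $|v|\le1$ and $p\in\R^2$,
\[
\Exp\|\Delta_R^v\|_{(p)}\le C\big(\epsilon+R^{1/2}n^{-1/2}+R^{5/4}n^{-3/4}\big).
\]
\end{Lemma}

\Proof Call $R$ large if $R>\ell^{-1/10}$, and small otherwise. Set
\[
W:=Y_1\quad\text{for large }R,\qquad
W:=Y_1-4Y_{3/4}+6Y_{1/2}-4Y_{1/4}+Y_0\quad\text{for small }R.
\]
We first show that, for $\xi$ in the support of $\psi_R$,
\begin{equation}\label{eq:replace}
\Exp\Big|\hat\rho_v(\xi)-\int\vartheta W\,dt\Big|\le C\epsilon\,e^{-cR^2}.
\end{equation}
For large $R$ the left side is $|e^{\zeta\cdot\zeta/4}|\le CR^{-10}e^{-cR^2}$, as
required. For small $R$, the function $Y_1-W$ is a linear combination of $Y_z$
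with $0\le z\le3/4$, and its coefficients sum to one. So it suffices to bound
$\Exp|\int\vartheta Y_z\,dt-e^{\zeta\cdot\zeta/4}|$ for these $z$.

Lemma~\ref{lem:noise} with $q=1$ gives
$\Exp Y_z=e^{\zeta\cdot\zeta/4}(1+O(R^3\ell))$ on $T$. On $T$ we also have
$\vartheta=1+\zeta\cdot w+O(R^2|w|^2)$. Since $\int w\,dt=0$, \eqref{eq:Tc}
yields $\int\vartheta\,dt=1+O(R^2\epsilon)$. The mean of $\int\vartheta Y_z\,dt$
is thus within $CR^3\epsilon\,e^{-cR^2}$ of $e^{\zeta\cdot\zeta/4}$.

Next apply \eqref{eq:Phireal} to the two points $(t,\xi)$ and $(t,-\xi)$. Since
$z\le3/4$ and $\Exp(\xi\cdot h(t))^2\ge|\xi|^2/3$ on $T_0$, we get
$\Exp|Y_z|^2\le Ce^{-cR^2}$ there. Each factor of $Y_z$ has mean $1+O(R^2/n)$,
hence mean square at least $1/2$, so omitting one factor at most doubles this
bound. The factors have the form required in Lemma~\ref{lem:var}, with
$\sigma^2=CR^2/n$, $|r_j|\le CR^2(|Z_j|^2+1/n)$ and $\tau^2=CR^4\ell^2/n$. The
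variance of $\int\vartheta Y_z\,dt$ is therefore at most $CR^4\ell^2e^{-cR^2}$.
This proves \eqref{eq:replace}.

By \eqref{eq:replace}, replacing $\hat\rho_v$ by $\int\vartheta W\,dt$ in the
definition of $\Delta_R^v$ costs at most $C\epsilon$ in expected supremum norm.
Call the resulting function $F$. Since $\overline{W(t,\xi)}=W(t,-\xi)$, we have
for every $x$
\begin{equation}\label{eq:fourth}
\Exp|F(x)|^4\le C\int_{(T_0\times{\rm supp}\,\psi_R)^4}
\Big|\Exp\prod_{a=1}^4W(t_a,\xi_a)\Big|\,\prod_adt_a\,d\xi_a .
\end{equation}
Put $\kappa_{ab}:=\ell+|K(t_a-t_b)|+|K(t_a+t_b)|$,
$\kappa_a:=\sum_{b\ne a}\kappa_{ab}$ and $\kappa:=\min_a\kappa_a$. We claim that
\begin{equation}\label{eq:W}
\Big|\Exp\prod_aW(t_a,\xi_a)\Big|\le Ce^{-cQ}\min(1,R^{40}\kappa^4).
\end{equation}
For large $R$ the minimum is $1$, and this is Lemma~\ref{lem:decay}. Let $R$ be
small and $z\in[0,1]^4$. Write $\sum_aH_a=\sum_az_aH_a+\sum_a(1-z_a)H_a$ and use
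$(1-z_a)^2\le1-z_a^2$. Then \eqref{eq:Phireal} and Lemma~\ref{lem:decay} give
\[
|\Phi(z)|\le C\exp\Big(-\frac1{10}\Exp\Big(\sum_aH_a\Big)^2\Big)\le Ce^{-cQ}.
\]
By \eqref{eq:cov} and \eqref{eq:Phi}, this bound persists when $z_1$ is moved by
a complex number of modulus at most $1/(R^3\kappa_1)$. Cauchy's estimate for the
polynomial $\Phi$ gives $|\partial_{z_1}^4\Phi|\le CR^{12}\kappa_1^4e^{-cQ}$ on
$[0,1]^4$. The expectation in \eqref{eq:W} is obtained from $\Phi$ by taking a
fourth difference in each variable. It is thus bounded both by $C\sup|\Phi|$ and
by $C\sup|\partial_{z_1}^4\Phi|$. The index $1$ can be replaced by any other, so
\eqref{eq:W} follows.

We also have $\int\kappa^4\,dt_1\cdots dt_4\le C\ell^4$. Indeed, the graph on
$\{1,2,3,4\}$ whose edges are the pairs with $\kappa_{ab}\ge\kappa/3$ has no
isolated vertex. It therefore contains two disjoint edges or three edges with a
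common vertex. After relabeling, $\kappa^4\le C\kappa_{12}^2\kappa_{34}^2$ or
$\kappa^4\le C(\kappa_{12}\kappa_{13}\kappa_{14})^{4/3}$. Both right sides have
integral $O(\ell^4)$, since $\int\kappa_{ab}^2\,dt_b\le C\ell^2$ for every $t_a$
by \eqref{eq:K}.

For $R=1$ it follows that \eqref{eq:fourth} is $O(\ell^4)$. For $R\ge2$, the
region $Q>s_0^2R^2$ contributes at most $CR^{48}e^{-cR^2}\ell^4\le C\ell^4$. In
the remaining region we substitute $\xi_a=R\omega\xi_a'$. By
Lemma~\ref{lem:energy}, the set $\{Q\le\min(y,s_0^2R^2)\}$ has measure at most
$C(y^3R^2n^{-2}+y^{3/2}R^5n^{-3})$ for every $y>0$. Integrating against
$e^{-cy}dy$, we obtain
\[
\Exp|F(x)|^4\le C\big(\ell^4+R^2n^{-2}+R^5n^{-3}\big).
\]
The weight in $\|\cdot\|_{(p)}$ is integrable, so the lemma follows. \Done

The last ingredient of the upper bound is a multiscale form of Esseen's smoothing
argument.

\begin{Lemma}[smoothing]\label{lem:smooth}
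Let $u$ be a real Borel function vanishing outside $B(p,1)$, with $|u|\le1$ and
$\int\osc_u(x,r)\,dx\le r$ for $0<r\le1$. Then
\[
\Big|\int u\,d\rho_v\Big|\le\frac C{R_0}
+C\sum_{R\le R_0}R^{-3/4}\|\Delta_R^v\|_{(p)} .
\]
\end{Lemma}

\Proof Say that a continuous function $\varphi$ has order $R$ if its Fourier
transform is supported in $\{|\xi|\le R\}$, $\|\varphi\|_1\le C/R$ and
$|\varphi(x)|\le C(1+|x-p|)^{-4}$. For such a function, H\"older's inequality
with respect to $|\varphi|\,dx$ gives
\begin{equation}\label{eq:atom}
\Big|\int\varphi\,d\rho_v\Big|=\Big|\sum_{R'\le R}\int\varphi\,\Delta_{R'}^v\,dx\Big|
\le CR^{-3/4}\sum_{R'\le R}\|\Delta_{R'}^v\|_{(p)} .
\end{equation}
Fix a Schwartz probability density $k$ with $k(0)>0$ whose Fourier transform is
supported in the unit disc. Let $k_R(x):=R^2k(Rx)$ and
\[
m_R(x):=\int\osc_u(x,|y|+2/R)\,k_R(y)\,dy .
\]
Since $\int\osc_u(x,r)\,dx\le C(r+r^2)$ for all $r>0$, we have
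$\|m_R\|_1\le C/R$. The integrand vanishes unless $|y|>|x-p|-3$, so
$m_R(x)\le C(1+|x-p|)^{-4}$. Moreover, $|u-u*k_R|(x)\le m_R(x')$ whenever
$|x-x'|\le1/R$. Hence $|u-u*k_R|$ is bounded both by $m_R$ and by $Cm_R*k_R$.

It follows that $u*k_1$ has order $1$, and that $u*k_R-u*k_{R/2}$ has order $R$.
These functions add up to $u*k_{R_0}$. The remainder $u-u*k_{R_0}$ is dominated
by $\varphi:=Cm_{R_0}*k_{R_0}$, which has order $R_0$. As $\mu$ is positive,
\[
\Big|\int(u-u*k_{R_0})\,d\rho_v\Big|
\le\int\varphi\,d\rho_v+2\int\varphi\,e^{v\cdot x}dG
\le\int\varphi\,d\rho_v+\frac C{R_0}.
\]
Now apply \eqref{eq:atom} to each piece and sum the geometric series over
$R\ge R'$. \Done

We can now prove the upper bound in Theorem~\ref{thm:rate}. Take a smooth
function $\theta$ supported in $B(0,1)$ with $\sum_{p\in\Z^2}\theta(x-p)=1$. Let
$v_p:=p/|p|$ and $v_0:=0$. For regular $g$ put
$u_p(x):=g(x)\theta(x-p)e^{-v_p\cdot(x-p)}$. Then
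\[
\int g\,d(\mu-G)=\sum_pe^{-|p|}\int u_p\,d\rho_{v_p},
\]
and $u_p/(C(1+|p|))$ satisfies the assumptions of Lemma~\ref{lem:smooth}.
Therefore
\[
D(P_n,G)\le\int_{T^c}(1+|f|)\,dt+C\sum_p(1+|p|)e^{-|p|}
\Big(\frac1{R_0}+\sum_{R\le R_0}R^{-3/4}\|\Delta_R^{v_p}\|_{(p)}\Big).
\]
The first term has mean $O(\epsilon)$, by \eqref{eq:Tc} and $\Exp|h(t)|\le C$. By
Lemma~\ref{lem:scale}, the second has mean at most
\[
C\ell+C\sum_{R\le R_0}\big(R^{-3/4}\epsilon+R^{-1/4}n^{-1/2}+R^{1/2}n^{-3/4}\big)
\le C\epsilon,
\]
because $R_0\le C/\ell\le C\sqrt n$. This proves \eqref{eq:goal}, and
Lemma~\ref{lem:ell} gives the upper bound.

\vspace{0.3cm}
For the lower bound we drop the conditioning. Fix a smooth probability density
$\varpi$ supported in $[1,2]$, and put
\[
F(s):=\int e^{is\re f(t)}dt-e^{-s^2/4},\qquad F_*:=\int F(s)\varpi(s)\,ds .
\]
Then $F_*$ is the integral against $P_n-G$ of a fixed Schwartz function of one
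coordinate. Hence $|F_*|\le Cd(P_n,G)$ for each of the four distances. The same
is true with $\re(if)$ in place of $\re f$. Replacing $A_j$ by $iA_j$ if
necessary, we may thus assume that $\varkappa:=\Exp A_1^2$ has nonnegative real
part.

\begin{Lemma}[two sources of error]\label{lem:lower}
For all sufficiently large $n$:
\begin{enumerate}
\item[(i)] $\Exp|F_*|\ge c_1\Lambda_n-C_1n^{-1/2}$, with absolute constants
$c_1,C_1>0$.
\item[(ii)] If $\Exp|A_1|^4\le M_0<\infty$, then $\Exp|F_*|\ge c(M_0)\,n^{-1/2}$
with $c(M_0)>0$.
\end{enumerate}
\end{Lemma}

\Proof All estimates are uniform in $s\in[1,2]$.

(i) Take $y_j$ from \eqref{eq:ell}, write $X=X_1$ and $y=y_1$, and let
$\beta:=\Exp e^{iy}$. As $\Exp y^2\le1/n$, we have $\beta=1+O(n^{-1/2})$ and
$|\beta|^n\ge1/2$. So $L:=\prod_j(e^{iy_j}/\beta)$ satisfies $|L|\le2$ and
$\Exp L=1$. By independence,
\[
\Exp[LF(s)]=\int\prod_j(1+\gamma(jt))\,dt-e^{-s^2/4},\qquad
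\gamma(x):=\beta^{-1}\Exp\big[(e^{is\re(Xe(x))}-1)e^{iy}\big].
\]
Since $\Exp X=0$, both $|\gamma|$ and $|\gamma'|$ are at most
$C\,\Exp[|X|(|X|+y)]\le C/n$. The moduli of the Fourier coefficients of $\gamma$
thus sum to $O(1/n)$. Hence $\sum_j\gamma(jt)$ is bounded, and it is within
$O(n^{-1/2})$ of $n\int_0^1\gamma$ in $L^2(dt)$. Put
\[
a:=s^2|X|^2/4,\qquad\eta:=\int_0^1\big(1-\cos(s\re(Xe(x)))\big)\,dx .
\]
Then $\int_0^1\gamma=-\beta^{-1}\Exp[\eta e^{iy}]$ and $n\Exp a=s^2/4$, so
\[
\Exp[LF(s)]=e^{-s^2/4}(e^\Theta-1)+O(n^{-1/2}),\qquad
\Theta:=n\Exp[a-\eta e^{iy}].
\]
We have $0\le\eta\le a$ and $a-\eta\le C|X|^2\min(1,|X|^2)\le C|X|^2y$. Thus
$|\Theta|\le C\ell$ by \eqref{eq:ell}. On the other hand,
\[
\re\Theta-\im\Theta=n\Exp[a-\eta\cos y+\eta\sin y]\ge n\Exp[a\sin y]\ge\ell/8 .
\]
Integrating against $\varpi$ gives $|\Exp[LF_*]|\ge c\ell-C\ell^2-Cn^{-1/2}$.
Since $\Lambda_n\to0$, Lemma~\ref{lem:ell} yields (i).

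(ii) In this part the constants may depend on $M_0$. Consider the centered
variable
\[
S:=\frac1n\sum_{l\le n}A_l\sum_{j<k,\ j+k=l}\bar A_j\bar A_k .
\]
For martingale differences $d_l$, Burkholder's inequality \cite{burk} implies
$\|\sum d_l\|_4^2\le C\sum\|d_l\|_4^2$. Applied to the inner sums, whose terms
are independent, and then to the outer sum, it gives $\|S\|_4\le C$.

For fixed $t$, the expectation of $\bar A_j\bar A_kA_l\,e^{is\re f(t)}$
factorizes. Up to errors $O(1/n)$, the factors with indices $j,k,l$ equal
$is/(2\sqrt n)$ times
\[
e(jt)+\bar\varkappa e(-jt),\qquad e(kt)+\bar\varkappa e(-kt),\qquad
\varkappa e(lt)+e(-lt),
\]
respectively. For $l=j+k$ the product of these three functions has integral
$1+|\varkappa|^2\bar\varkappa$. The product of all other factors has modulus at
most $1$, and it equals $e^{-s^2/4}+O(n^{-1/2})$ for $t\in T_0$. There are
$n^2/4+O(n)$ triples, so
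\[
\Exp[SF(s)]=\frac{(is)^3e^{-s^2/4}}{32\sqrt n}\,(1+|\varkappa|^2\bar\varkappa)
+O(1/n).
\]
Let $F_0:=F_*-\Exp F_*$. Since $\re\varkappa\ge0$, we get
$|\Exp[SF_0]|\ge cn^{-1/2}$, and so $\|F_0\|_{4/3}\ge cn^{-1/2}$. Apply
Lemma~\ref{lem:var} to $\chi_j=e^{is\re(X_je(jt))}$, with $M=1$, $\sigma^2=C/n$
and $\tau^2=C/n^2$. It gives $\|F_0\|_2\le Cn^{-1/2}$. Now
$\|F_0\|_{4/3}^2\le\|F_0\|_1\|F_0\|_2$ and $\|F_0\|_1\le2\Exp|F_*|$ yield (ii).
\Done

Let $M_0:=(2C_1/c_1)^2$. If $\Exp|A_1|^4>M_0$, possibly infinite, then (i) and
\eqref{eq:limit} give $\Exp|F_*|\ge c_1\Lambda_n/2$ for large $n$. Otherwise
$\Lambda_n\le\sqrt{M_0/n}$, and (ii) applies. This completes the proof of
Theorem~\ref{thm:rate}.

\vspace{0.3cm}
For Theorem~\ref{thm:well} we must pass from open sets to arbitrary Borel sets.
The next lemma allows this. The density estimate in its proof follows the
argument of Ball and Nazarov and of Rudelson and Vershynin, see \cite{rv}.

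\begin{Lemma}[small sets receive small mass]\label{lem:ac}
Under the assumptions of Theorem~\ref{thm:well}(a) there is a constant $C_0$,
depending on the law of $A_1$, such that for each $k$ and each Borel set
$U\subset\C^k$ of finite Lebesgue measure $|U|$,
\[
\limsup_{n\to\infty}P_n^{\otimes k}(U)\le3C_0^k|U|\qquad\text{almost surely.}
\]
\end{Lemma}

\Proof The characteristic function $\phi$ of $\mu_0$ is uniformly continuous and
lies in $L^r$, so it vanishes at infinity. Hence $|\phi|$ is bounded away from
$1$ outside each neighborhood of $0$, and $|\phi(s)|\le e^{-c's^2}$ near $0$ for
some $c'>0$. Therefore $C_2:=\sup_{q\ge r}\sqrt q\int|\phi|^q<\infty$.

Generate each $A_j$ by first choosing between $\mu_0$ and $\mu_1$. Condition on
these choices and on the values drawn from $\mu_1$. Let $J$ be the set of
$j\le n$ for which $\mu_0$ was chosen. By the strong law we may assume
$|J|\ge\alpha n/2$ for large $n$. The kernel $K_J(t):=n^{-1}\sum_{j\in J}e(jt)$
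exceeds $n^{-1/4}$ in modulus on a set of measure at most $n^{-1/2}$.

Draw $m:=\lceil2\log n\rceil$ successive groups of $k$ independent uniform
frequencies. Call a group bad if it contains a frequency $t$ such that
$|K_J(2t)|>n^{-1/4}$, or such that $|K_J(t\pm t')|>n^{-1/4}$ for some sign and
another frequency $t'$ from the same or an earlier group. Given the earlier
groups, this has probability at most $\beta_n:=3k^2mn^{-1/2}$.

Fix the frequencies and suppose that $g\ge1$ groups are good. The values of $f_n$
on these groups form a vector in $\R^N$, $N=2kg$. Up to a translation it equals
$\sum_{j\in J}A_ju_j$, where $\|u_j\|^2=kg/n$. The matrix
$\Gamma:=\sum_{j\in J}u_ju_j^T$ differs from $|J|/(2n)$ times the identity by at
most $n^{-1/4}$ in each entry. So its eigenvalues are at least $\alpha/8$ for
large $n$. Write $\Gamma^{-1/2}u_j=\sqrt{c_j}\,\theta_j$ with unit vectors
$\theta_j$. Then $\sum c_j\theta_j\theta_j^T$ is the identity, $\sum c_j=N$, and
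$c_j\le1/r$ for large $n$.

For such a decomposition of the identity, Ball's form of the Brascamp--Lieb
inequality \cite{ball} states that
$\int\prod_jF_j(\langle\theta_j,x\rangle)^{c_j}dx\le\prod_j(\int F_j)^{c_j}$ for
all integrable $F_j\ge0$. Take $F_j(s)=|\phi(\sqrt{c_j}s)|^{1/c_j}$. It follows
that the characteristic function of $\Gamma^{-1/2}\sum_JA_ju_j$ has $L^1$ norm at
most $C_2^N$. By Fourier inversion, $\sum_JA_ju_j$ has a density bounded by
$C_0^{kg}$, where $C_0:=8C_2^2/\alpha$.

Now $P_n^{\otimes k}(U)^m$ is the probability, over the frequencies, that $f_n$
maps all $m$ groups into $U$. Ignore the bad groups, integrate over the
coefficients first, and then over one group at a time. This gives
\[
\Exp\big[P_n^{\otimes k}(U)^m\big]\le\Exp\big[(C_0^k|U|)^g\big]
\le(C_0^k|U|+\beta_n)^m .
\]
Thus $P_n^{\otimes k}(U)>3(C_0^k|U|+\beta_n)$ has probability at most
$3^{-m}\le n^{-2}$, and the Borel--Cantelli lemma applies. \Done

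We can now prove Theorem~\ref{thm:well}. We first recover almost sure weak
convergence. For bounded coefficients, Theorem~\ref{thm:rate} gives
$\sum_l\Exp d_W(P_{l^3},G)<\infty$. By Parseval's identity,
$\|f_n-f_{l^3}\|_2\to0$ uniformly in $l^3\le n<(l+1)^3$. So $d_W(P_n,G)\to0$
almost surely. In general, let $A_j'$ be a truncation of $A_j$, centered and
normalized, and let $P_n'$ be the corresponding measure. Then
$d_W(P_n,P_n')^2\le n^{-1}\sum_{j\le n}|A_j-A_j'|^2$. This tends almost surely to
$\Exp|A_1-A_1'|^2$, which can be made arbitrarily small. Hence $P_n\to G$ weakly,
almost surely.

For part (a) we compare $P_n$ and $G$ through a common sample, an idea taken from
\cite[Lemma~5]{jsb}. Given $\epsilon>0$, choose $k$ such that
$B_P:=\{x\in\C^k:d(P,\hat P_x)<\epsilon\}$ has $P^{\otimes k}$-measure at least
$2/3$ for every $P$. Take a compact set $E\subset B_G$ with
$G^{\otimes k}(E)>1/2$, and an open set $O\supset E$ with
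$3C_0^k|O\setminus E|<1/10$. By weak convergence and Lemma~\ref{lem:ac}, almost
surely
\[
\liminf_{n\to\infty}P_n^{\otimes k}(E)\ge G^{\otimes k}(O)-\frac1{10}>\frac13 .
\]
For large $n$ the sets $B_G$ and $B_{P_n}$ therefore intersect, and the triangle
inequality gives $d(P_n,G)<2\epsilon$. Letting $\epsilon\to0$ along a sequence
proves (a).

For part (b), let $B$ be the union of the curves $f_n([-1/2,1/2])$ over all $n$
and all possible values of the coefficients. It is a countable union of compact
null sets. Hence $G(B)=0$, while $P_n(B)=1$ for all $n$. The pseudometric
$d(P,P'):=|P(B)-P'(B)|$ is well-behaved, because Chebyshev's inequality bounds
the probability in Definition~\ref{def:well} by $1/(4k\epsilon^2)$. This proves
(b). $\Box$

\end{document}
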